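\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\Ub}{\mathbb U}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\ok}{{\otimes k}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\ov}{\overline}

\title[Quasirandom Truncations of Kronecker Products]{Freeness and Local Spectrum of Quasirandom Truncations of Kronecker Products with Generic Factors of Fixed Size}
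\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the spectrum of
\[
\Pi_1\,\cU\,\Pi_2\,\cU^*\,\Pi_1,
\]
where $\cU$ is a Kronecker product of $k$ unitary matrices of fixed size $n$ and $k\to\infty$. The projections $\Pi_1,\Pi_2$ are deterministic, and both are assumed to be quasirandom, in the sense that a certain four-point correlation tends to zero. For coordinate projections we prove asymptotic freeness, and hence the MANOVA law, when $\cU=U^\ok$ and $U$ is any fixed unitary matrix that is not, up to permutations, a direct sum of complex Hadamard matrices. No randomness is involved, and for $n=2$ the condition on $U$ is necessary. For general quasirandom projections we prove the same when the factors are independent and Haar distributed. Under a uniform and quantitative form of quasirandomness we obtain local laws, above the scales $1/\log k$ and $k^{-c}$ respectively.
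\end{abstract}

\maketitle

\section{Introduction}

How much randomness is needed to put two subspaces in generic position? The angles between the subspaces are encoded in a product of projections, so this is a question about the eigenvalues of
\begin{equation}\label{eq:matrix}
\Pi_1\,\cU\,\Pi_2\,\cU^*\,\Pi_1 ,
\end{equation}
where $\Pi_1,\Pi_2$ are orthogonal projections on $\C^N$ of ranks $pN$ and $qN$ and $\cU$ belongs to the unitary group $\Ub(N)$.

When $\cU$ is Haar distributed, Voiculescu's theorem \cite{Voi91} says that $\Pi_1$ and $\cU\Pi_2\cU^*$ are asymptotically free. That is, the normalized trace of every alternating product of $\Pi_1-p$ and $\cU(\Pi_2-q)\cU^*$ tends to zero. The eigenvalue distribution of \eqref{eq:matrix} then tends to the corresponding law for two free projections \cite[Example 3.6.7]{VDN92}, which is Wachter's MANOVA law \cite{Wac80}:
\[
\mu_{p,q}:=(1-\min(p,q))\,\delta_0+\max(p+q-1,0)\,\delta_1
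+\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi x(1-x)}\,1_{[\lambda_-,\lambda_+]}(x)\,dx,
\]
where
\[
\lambda_\pm:=p+q-2pq\pm\sqrt{4pq(1-p)(1-q)}.
\]
The same law appears for random submatrices of Fourier and Hadamard matrices and of incoherent tight frames \cite{TCSV10,Far11,AF14,HZG17,Kun23a}. In those models the rows are selected by independent random choices. Kunisky \cite[Section 1.4]{Kun23a} asked when such limit theorems hold in entirely deterministic settings, and studied the case of Paley graphs through character sums in \cite{Kun23b}.

Farrell and Nadakuditi \cite{FN13} proposed to reduce the randomness by taking $\cU=U^\ok$ with $U$ Haar distributed on $\Ub(n)$, so that $N=n^k$. They considered $n\to\infty$ with $k\le c_0\log n$. They asked what happens when $n$ is fixed and $k\to\infty$, and what happens when the $k$ factors are independent. Freeness for tensor products has since been developed in several directions, for example in \cite{CGM19,BC20,NP25}, but in these works the size of the factors tends to infinity. For $n=2$ and independent factors, the eigenvalues of $\cU$ itself were studied in \cite{TSKZZ12}. In many-body physics, freeness has been derived for dual-unitary circuits at late times \cite{CK24} and for random matrix product unitaries of large bond dimension \cite{DDHTP25}, both of which entangle the tensor factors.

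A Kronecker product creates no entanglement, and so some hypothesis on the projections is unavoidable. If $\Pi_1$ acts only on the first factor and $\Pi_2$ only on the second, then \eqref{eq:matrix} is a projection for every choice of the factors. In particular, the main theorem of \cite{FN13} cannot hold for arbitrary projections, as it is stated there. We use none of its results.

We answer both questions for fixed $n$ when the two projections are \emph{quasirandom}. For the coordinate projection onto a set $A\subset\{0,1\}^k$ this has a simple meaning. Given a point $z$, join $i$ and $j$ when flipping the bits $i$ and $j$ of $z$ gives a point of $A$. We require that for most $z$ this graph be quasirandom in the sense of Chung, Graham and Wilson \cite{CGW89}, with the same density as $A$. This is a condition on a four-point count of each set separately, and it does not involve $U$. We show that it determines the limiting mixed moments of all orders for every fixed $U$ outside an explicit exceptional family.

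For example, let $U=\frac15\left(\begin{smallmatrix}3&-4\\4&3\end{smallmatrix}\right)$, number the rows and columns of $U^\ok$ from $0$ to $2^k-1$, and keep those whose number is a quadratic residue modulo a prime between $2^k$ and $2^{k+1}$. The squared singular values of this deterministic matrix converge in distribution to the arcsine law on $[0,1]$, as they would for a Haar distributed matrix.

The exceptional matrices are the direct sums of complex Hadamard matrices. The heuristic in \cite{FN13} suggests that entries of size $N^{-1/2}$ are the most favorable case. For deterministic truncations the opposite happens: among $2\times2$ unitary matrices without zero entries, our theorem fails exactly when all entries have the same modulus.

\section{Main results}

Throughout, $n\ge2$ is fixed, $k\ge2$ and $N=n^k$. We write $\M_n$ for the $n\times n$ matrices, $\tau$ for the normalized trace, $\|x\|$ for the operator norm and $\|x\|_2=\tau(x^*x)^{1/2}$. The $k$ tensor factors are called sites.

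First we define quasirandomness. Let $Xe_j=e_{j+1}$ and $Ze_j=e^{2\pi ij/n}e_j$ for $j\in\Z_n$. There are two \emph{types}, each consisting of an algebra $\cD$, a basis $\cW$ of $\cD$, and a set of moves $\cS$:
\[
\begin{array}{llll}
\text{diagonal type:}&\cD=\{\text{diagonal matrices}\},&\cW=\{Z^t\},&\cS=\{X^s\}\setminus\{I\};\\[2pt]
\text{full type:}&\cD=\M_n,&\cW=\{X^sZ^t\},&\cS=\cW\setminus\{I\}.
\end{array}
\]
Let $\cI=\{1,\dots,k\}\times\cS$. For $u=(i,\sigma)\in\cI$, let $W_u$ act as $\sigma$ at site $i$ and as the identity elsewhere, and set $\alpha_u(a)=W_uaW_u^*$. The maps $\alpha_u$ commute with one another, preserve $\cD^\ok$, and form a set closed under inversion. For $a\in\cD^\ok$ define the block matrix
\[
L(a):=\frac1{|\cI|}\big(\alpha_u\alpha_v(a)\big)_{u,v\in\cI}
\]
and set
\[
\delta(a):=\Big[(\Tr\otimes\tau)\big((L(a)^*L(a))^2\big)\Big]^{1/4},\qquad \Delta(a):=\|L(a)\| .
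\]
A sequence of projections $\Pi\in\cD^\ok$ is \emph{quasirandom} of the given type if $\delta(\Pi-\tau(\Pi))\to0$ as $k\to\infty$. Since $\delta(a)^2\le\Delta(a)\|a\|_2$, smallness of $\Delta$ is a stronger, uniform form of this condition.

In the diagonal type, $a$ is a function $f$ on $\Z_n^k$, and $\cI$ may be identified with the set of vectors having exactly one nonzero coordinate. Then $L(f)$ is the direct sum over $z\in\Z_n^k$ of the matrices $L_z(f)=|\cI|^{-1}(f(z+u+v))_{u,v}$, and
\begin{equation}\label{eq:fourpoint}
\delta(f)^4=\E_{z,u,u',v,v'}\ \ov{f(z+u+v)}\,f(z+u+v')\,\ov{f(z+u'+v')}\,f(z+u'+v).
\end{equation}
This is the four-cycle count behind the description in the introduction. In either type, if $\|a\|\le1$, then
\begin{equation}\label{eq:otoc}
\delta(a)^4=\E_{u,u',v,v'}\ \tau\big(a^*Ba\,B'\,a^*B^*a\,B'^*\big)+O(1/k),\qquad B=W_v^*W_{v'},\quad B'=W_u^*W_{u'},
\end{equation}
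where the error comes from coinciding sites. So $\delta^4$ is an out-of-time-order correlator of two-site observables. Examples of both types are given in Proposition~\ref{prop:examples}.

Let $\mu$ denote the empirical eigenvalue distribution of \eqref{eq:matrix}, and set
\[
\disc_\kappa:=\sup_{J\subset[\kappa,1-\kappa]}\big|\mu(J)-\mu_{\tau(\Pi_1),\tau(\Pi_2)}(J)\big|,
\]
where $J$ ranges over intervals. The local laws require the following assumption, in which $\kappa,\gamma\in(0,\frac12)$ are constants:
\begin{equation}\label{eq:uniform}
\tau(\Pi_j)\in[\kappa,1-\kappa]\quad\text{and}\quad\Delta(\Pi_j-\tau(\Pi_j))\le k^{-\gamma},\qquad j=1,2.
\end{equation}
An \emph{alternating product} of $x_1,\dots,x_m$ is a product $\tilde x_m\cdots\tilde x_1$ in which $\tilde x_t=x_t$ for all $t$ of one parity and $\tilde x_t=\cU x_t\cU^*$ for all $t$ of the other.

Our main result is deterministic.

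\begin{theorem}\label{thm:main}
Let $U\in\Ub(n)$, and assume that $S_U:=(|U_{ij}|^2)_{i,j}$ has a singular value in $(0,1)$. Let $\cU=U^\ok$, and let $\delta,\Delta$ be of diagonal type.
\begin{enumerate}
\item[(a)] If $x_1,\dots,x_m$ are diagonal matrices with $\|x_t\|\le1$, then their alternating products satisfy
\[
|\tau(\tilde x_m\cdots\tilde x_1)|\le C(U,m)\Big(\max_t\delta(x_t)+k^{-1/2}\Big).
\]
\item[(b)] If $\Pi_1,\Pi_2$ are quasirandom coordinate projections whose normalized ranks tend to $p,q\in(0,1)$, then $\Pi_1$ and $\cU\Pi_2\cU^*$ are asymptotically free and $\mu\to\mu_{p,q}$ weakly.
\item[(c)] If $\Pi_1,\Pi_2$ are coordinate projections satisfying \eqref{eq:uniform}, then
\[
\disc_\kappa\le \frac{C(U,\kappa,\gamma)}{\log k}.
\]
\end{enumerate}
\end{theorem}

With independent factors the projections need not be diagonal, and the scale of the local law is a power of $k$.

\begin{theorem}\label{thm:indep}
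Let $\cU=U_1\otimes\cdots\otimes U_k$, where the $U_i$ are independent and Haar distributed on $\Ub(n)$. Fix a type for the matrices that are conjugated by $\cU$, and a type, possibly the same, for those that are not. All of these matrices are deterministic.
\begin{enumerate}
\item[(a)] If $x_1,\dots,x_m$ are of the respective types and $\|x_t\|\le1$, then
\[
\big(\E|\tau(\tilde x_m\cdots\tilde x_1)|^2\big)^{1/2}\le C(n,m)\Big(\max_t\delta(x_t)+k^{-1/2}\Big).
\]
\item[(b)] If $\Pi_1,\Pi_2$ are quasirandom and their normalized ranks tend to $p,q\in(0,1)$, then $\Pi_1$ and $\cU\Pi_2\cU^*$ are asymptotically free and $\mu\to\mu_{p,q}$ weakly, both in probability.
\item[(c)] If $\Pi_1,\Pi_2$ satisfy \eqref{eq:uniform}, then
\[
\E\,\disc_\kappa\le C(n,\kappa,\gamma)\,k^{-\gamma/(4n^2+5)}.
\]
\end{enumerate}
When both types are full, \textup{(a)} and \textup{(b)} hold for any independent identically distributed factors such that $\mathbb P(0<|\tau(U_1U_2^*)|<1)>0$, with a constant depending on their law.
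\end{theorem}

The next theorem says that, for almost every $U$, the matrix $U^\ok$ itself behaves like a Haar unitary that is free from quasirandom diagonal matrices.

\begin{theorem}\label{thm:ae}
Haar almost every $U\in\Ub(n)$ has the following property, where $\cU=U^\ok$ and $\delta$ is of diagonal type. For every integer $e\ne0$ we have $\tau(\cU^e)\to0$, and for all nonzero integers $e_1,\dots,e_m$ and all diagonal matrices with $\|x_t\|\le1$,
\[
|\tau(\cU^{e_m}x_m\cdots\cU^{e_1}x_1)|\le C(U,e_1,\dots,e_m)\Big(\max_t\delta(x_t)+k^{-1/2}\Big).
\]
\end{theorem}

Finally, the hypothesis on $U$ in Theorem~\ref{thm:main} cannot be dropped, and it is sharp for $n=2$.

\begin{theorem}\label{thm:sharp}
Suppose that $U$ is the $n\times n$ Fourier matrix, or that $n=2$ and $S_U$ has no singular value in $(0,1)$. Let $p,q\in(0,1)$. For even $k$ there are coordinate projections with normalized ranks tending to $p,q$ and with $\Delta(\Pi_j-\tau(\Pi_j))=O(k^{-1/2})$ in the diagonal type, such that every eigenvalue of $\Pi_1U^\ok\Pi_2U^{\ok*}\Pi_1$ is $0$ or $1$.
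\end{theorem}

\subsection{Remarks}
The hypothesis of Theorem~\ref{thm:main} fails exactly when $U$ is, after permuting rows and columns, a direct sum of complex Hadamard matrices (unitary matrices whose entries have equal modulus, with size one allowed). Indeed, if it fails, then $S_US_U^T$ is a doubly stochastic projection, hence a direct sum of constant blocks by the Perron--Frobenius theorem. Since $S_U=S_US_U^TS_U$, rows of $S_U$ in the same block are equal, while rows in different blocks have disjoint supports. The converse is clear. For $n=2$ the hypothesis reads $|U_{11}|^2\notin\{0,\frac12,1\}$.

No relation between the two projections is assumed. They may be equal, and in Theorem~\ref{thm:main} they may depend on $U$. The last sentence of Theorem~\ref{thm:indep} allows each factor to be chosen by a coin toss from $\{I,V\}$, where $0<|\tau(V)|<1$.

Several questions remain. We do not claim that quasirandomness is necessary for freeness, and our proof needs it for both projections. For $n\ge3$ we do not classify the exceptional matrices for which the conclusion fails. The scales of our local laws are much larger than the eigenvalue spacing, and we prove nothing about extreme eigenvalues.

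\subsection{Outline of the Approach}
We regard an alternating product as a vector in a $k$-fold tensor power of a Hilbert space, and measure on it averages $\ov O$ of a one-site observable $O$ over the $k$ sites. A product of length $t$ turns out to be an approximate eigenvector of all these averages, with eigenvalues $\phi_t(O)$ given by a one-site state $\phi_t$. The identity matrix has different eigenvalues, so the product is nearly orthogonal to it and has small trace.

The main step is the uncertainty principle of Section~\ref{sec:unc}. An observable that is off-diagonal relative to a quasirandom matrix cannot have a nonzero average after that matrix acts if another such observable had a nonzero average before. Thus each factor erases the off-diagonal part of the state, \emph{provided that there is something to erase}. Section~\ref{sec:start} shows that there always is. This is where Hadamard matrices are excluded, since for them nothing is left after two steps. Section~\ref{sec:ind} contains the induction and Section~\ref{sec:ex} the examples.

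The scheme is modeled on the ping-pong argument for free groups \cite{Tit72}, and site averages are a standard tool of mean-field quantum statistical mechanics. The norm $\delta$ is a local version of the box norm of \cite{CGW89,Gow06}. Related norms appear in \cite{BKLM24} for functions on product spaces and in \cite{BGJ25} for matrices.

\section{The Uncertainty Result}\label{sec:unc}

Let $\Omega$ be a probability space. It is a single point for Theorems~\ref{thm:main} and~\ref{thm:ae}, and it is $\Ub(n)$ with the law of $U_1$ for Theorem~\ref{thm:indep}. Set
\[
\cK:=L^2(\Omega;\M_n),\qquad \cH:=\cK^\ok=L^2(\Omega^k;\M_N),
\]
both with the inner product $\langle x,y\rangle=\E\,\tau(x^*y)$. For $w\in\cH$ we write $\|w\|_\cH$ for its norm and $\|w\|_\infty$ for the essential supremum of its operator norm.

For a bounded operator $O$ on $\cK$, let $O^{(i)}$ be its copy at site $i$ and let $\ov O:=k^{-1}\sum_iO^{(i)}$. Then
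\begin{equation}\label{eq:comm}
\|\ov O\|\le\|O\|,\qquad \|[\ov O,\ov{O'}]\|\le 2\|O\|\|O'\|/k.
\end{equation}

A \emph{frame} is a type together with a measurable map $V:\Omega\to\Ub(n)$. For $x\in\M_n$, let $\pi(x)$ be left multiplication by $VxV^*$ on $\cK$. We also write $\pi$ for the $k$th tensor power of this representation. Thus, for $a\in\M_N$, the operator $\pi(a)$ is left multiplication by the conjugate of $a$ by $V(\omega_1)\otimes\cdots\otimes V(\omega_k)$, and
\begin{equation}\label{eq:holder}
\|\pi(a)w\|_\cH\le\|a\|_2\|w\|_\infty .
\end{equation}
Define
\[
\cE(O):=\frac1{|\cW|}\sum_{\nu\in\cW}\pi(\nu)O\pi(\nu)^* .
\]
Since $\cW$ is a group up to phases and spans $\cD$, the map $\cE$ is a positive contractive projection onto the commutant of $\pi(\cD)$. In particular, $\ov{\cE(O)}$ commutes with $\pi(\cD^\ok)$.

\begin{lemma}\label{lem:unc}
Let $a\in\cD^\ok$, and let $O,O'$ be contractions on $\cK$ with $\cE(O)=\cE(O')=0$. Then
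\begin{equation}\label{eq:uncop}
\|\ov{O'}\,\pi(a)\,\ov O\|\le n^4\big(\Delta(a)+2\|a\|/k\big),
\end{equation}
and for every $w\in\cH$,
\begin{equation}\label{eq:uncvec}
\|\ov{O'}\,\pi(a)\,\ov O\,w\|_\cH\le n^4\big(\delta(a)+2\|a\|/k\big)\|w\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
For $\nu\in\cW$, the sum $\sum_{\sigma\in\cS\cup\{I\}}\sigma\nu\sigma^*$ equals $|\cW|I$ if $\nu=I$ and vanishes otherwise. Therefore
\[
O=\sum_{\sigma\in\cS\cup\{I\}}\pi(\sigma)\,\cE\big(\pi(\sigma)^*O\big),
\]
and the term $\sigma=I$ is zero by hypothesis. For $u=(i,\sigma)\in\cI$, let $T_u$ be the copy at site $i$ of the term indexed by $\sigma$. Then $\ov O=k^{-1}\sum_uT_u$, each $T_u$ is a contraction, and
\begin{equation}\label{eq:cov}
T_u\pi(y)=\pi(\alpha_u(y))T_u\qquad\text{for }y\in\cD^\ok.
\end{equation}
Define $T'_v$ from $O'$ in the same way.

If $u$ and $v$ are at different sites, then $T_u$ and $T'_v$ commute, and \eqref{eq:cov} lets us exchange them across $\pi(a)$:
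\[
T'_v\pi(a)T_u=\pi(\alpha_v(a))T_uT'_v=T_u\,\pi(\alpha_u^{-1}\alpha_v(a))\,T'_v .
\]
There are $k|\cS|^2$ remaining pairs. Up to an operator of norm at most $2|\cS|^2\|a\|/k$, the product $\ov{O'}\pi(a)\ov O$ therefore equals
\[
\frac1{k^2}\sum_{u,v}T_u\,\pi(\alpha_u^{-1}\alpha_v(a))\,T'_v=|\cS|^2\,R\,\pi(\tilde L)\,R'.
\]
Here $R$ is the row $|\cI|^{-1/2}(T_u)_u$, $R'$ is the column $|\cI|^{-1/2}(T'_v)_v$, the matrix $\tilde L$ is $L(a)$ with its rows permuted, and $\pi$ is applied entrywise. Both $R$ and $R'$ are contractions and $|\cS|\le n^2$, which proves \eqref{eq:uncop}.

For \eqref{eq:uncvec}, set $G=\tilde L^*\tilde L=L(a)^*L(a)$. By \eqref{eq:cov} and \eqref{eq:holder}, we have $\|\pi(y)T'_vw\|_\cH\le\|y\|_2\|w\|_\infty$ for all $y\in\cD^\ok$. Hence
\begin{align*}
\|\pi(\tilde L)R'w\|^2
&=\frac1{|\cI|}\sum_{v,v'}\langle T'_vw,\pi(G_{vv'})T'_{v'}w\rangle
\le\frac{\|w\|_\infty^2}{|\cI|}\sum_{v,v'}\|G_{vv'}\|_2\\
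&\le\|w\|_\infty^2\Big(\sum_{v,v'}\|G_{vv'}\|_2^2\Big)^{1/2}
=\|w\|_\infty^2\,\delta(a)^2. \qedhere
\end{align*}
\end{proof}

\section{The Starting Point}\label{sec:start}

Fix a sequence of frames, and denote the associated objects by $V_t,\cD_t,\pi_t,\cE_t$ for $t\ge1$. Let $\xi\in\cK$ and $\Xi=\xi^\ok\in\cH$ be the identity matrices. Define states on the bounded operators on $\cK$ by
\[
\phi_0(O):=\langle\xi,O\xi\rangle,\qquad \phi_{t+1}:=\phi_t\circ\cE_{t+1},
\]
and set
\[
g_t:=\|\phi_t-\phi_{t+1}\|,\qquad
\varepsilon_t(w):=\sup_{\|O\|\le1}\big\|(\ov O-\phi_t(O))w\big\|_\cH .
\]
The first lemma starts the induction and shows that $\varepsilon_t$ controls traces.

\begin{lemma}\label{lem:start}
We have $\varepsilon_0(\Xi)\le k^{-1/2}$ and $g_0\ge\frac12$. For $t\ge1$, $w\in\cH$ and any fixed $Y\in\Ub(n)$,
\begin{equation}\label{eq:trace}
\big(\E|\tau(Y^\ok w)|^2\big)^{1/2}\le2\varepsilon_t(w).
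\end{equation}
\end{lemma}

\begin{proof}
The $k$ vectors $(O^{(i)}-\phi_0(O))\Xi$ are orthogonal and have norm at most $\|O\|$. This gives the first claim.

Let $O_Y$ be the orthogonal projection of $\cK$ onto $L^2(\Omega)Y^*$. As $\nu$ ranges over the basis $\cW$ of the $t$th frame, the operators $\pi_t(\nu)O_Y\pi_t(\nu)^*$ project onto the mutually orthogonal subspaces $L^2(\Omega)V_t\nu V_t^*Y^*$. Hence $\|\cE_t(O_Y)\|\le\frac12$, and so $0\le\phi_t(O_Y)\le\frac12$ for $t\ge1$. Since $\phi_0(O_I)=1$, we get $g_0\ge\frac12$. Finally,
\[
O_Y^\ok\big(\ov{O_Y}-\phi_t(O_Y)\big)w=(1-\phi_t(O_Y))\,O_Y^\ok w,
\]
and $\|O_Y^\ok w\|_\cH$ is the left side of \eqref{eq:trace}.
\end{proof}

Whenever $g_t>0$, there is a self-adjoint operator $H_t$ on $\cK$ with
\begin{equation}\label{eq:witness}
\cE_{t+1}(H_t)=0,\qquad\phi_t(H_t)=1,\qquad\|H_t\|\le4/g_t .
\end{equation}
To see this, choose a self-adjoint contraction $O$ with $\lambda:=(\phi_t-\phi_{t+1})(O)\ge g_t/2$, and put $H_t=(O-\cE_{t+1}(O))/\lambda$. We now bound $g_t$ from below.

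\begin{lemma}\label{lem:gap}
Suppose that the frames alternate, in either order, between one with $V=I$ and one with $V=U$. For Theorem~\ref{thm:indep}, $U$ denotes the identity map of $\Omega=\Ub(n)$. Let $t\ge1$.
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm:main}, if $s\in(0,1)$ is a singular value of $S_U$, then $g_t\ge n^{-1}s^{t-1}\sqrt{1-s^2}$.
\item[(ii)] For Haar distributed factors and any two types, $g_t\ge c(n)\,t^{-2n^2}$.
\item[(iii)] For two full types and a law as in the last sentence of Theorem~\ref{thm:indep}, $g_t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) First consider any sequence of frames of diagonal type, with $\Omega$ a point. Let $E_t$ be the orthogonal projection of $\M_n$ onto $V_t\cD V_t^*$, and let $O_{x,y}$ be the operator $w\mapsto x^*wy$. Then $\cE_t(O_{x,y})=O_{E_tx,y}$, so that $\phi_t(O_{x,y})=\langle x,E_t\cdots E_1y\rangle$. Since $\|O_{x,y}\|\le n\|x\|_2\|y\|_2$,
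\begin{equation}\label{eq:gapdet}
g_t\ge n^{-1}\big\|(1-E_{t+1})E_t\cdots E_1\big\|_{2\to2}.
\end{equation}
The algebras $\cD$ and $U\cD U^*$ have orthonormal bases $\sqrt n\,e_ie_i^*$ and $\sqrt n\,Ue_je_j^*U^*$, whose mutual inner products are $|U_{ij}|^2$. In the alternating case there are therefore unit vectors $y_1,y_2$ in the ranges of $E_1,E_2$ with $E_2y_1=sy_2$ and $E_1y_2=sy_1$. Apply the operator in \eqref{eq:gapdet} to $y_1$.

(ii) For a kernel $K\in L^2(\Omega^2;\M_n)$, let
\[
(O_Kw)(\omega)=\int K(\omega,\omega')w(\omega')\,d\omega' ,
\]
so that $\|O_K\|\le\sqrt n\,\|K\|_{L^2}$. Let $\cD_t'$ be the commutant of $\cD_t$ in $\M_n$. It consists of the diagonal matrices in the diagonal type and of the scalars in the full type. The operator $\pi_t(\nu)O_K\pi_t(\nu)^*$ has kernel
\[
V_t(\omega)\nu V_t(\omega)^*\,K(\omega,\omega')\,V_t(\omega')\nu^*V_t(\omega')^* .
\]
Averaging over $\nu$ shows that $\cE_t$ acts on $K(\omega,\omega')$ as the orthogonal projection $E_t=E_t(\omega,\omega')$ of $\M_n$ onto $V_t(\omega)\cD_t'V_t(\omega')^*$. Since $\phi_0(O_K)=\E\,\tau(K)$, we have $\phi_t(O_K)=\langle E_t\cdots E_1I,K\rangle$. Thus
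\begin{equation}\label{eq:gaprand}
g_t\ge n^{-1/2}(\E h_t^2)^{1/2},\qquad h_t:=\|(1-E_{t+1})E_t\cdots E_1I\|_2 .
\end{equation}

Write $(U,U')$ for a point of $\Omega^2$. Take $U'=I$ and $U$ circulant, so that $U$ and $U^*$ have constant diagonals. Whatever the types are, one of the two projections fixes $I$ and sends $U$ to $\tau(U)I$, while the other fixes $U$ and sends $I$ to $\tau(U^*)U$. With $s=|\tau(U)|$ it follows, in either order, that
\begin{equation}\label{eq:lines}
h_t\ge s^t\sqrt{1-s^2}.
\end{equation}
The circulant unitary matrices form a connected group containing $I$ and $X$, so we may choose $s^2=1-\frac1{2t}$. At this point $h_t\ge\frac1{2\sqrt t}$. Each $E_j$ is a contraction that depends in a Lipschitz way on $(U,U')$, so $h_t$ is $Ct$-Lipschitz. Hence $h_t\ge\frac1{4\sqrt t}$ on a ball of radius $ct^{-3/2}$ in $\Ub(n)^2$. This ball has measure at least $c't^{-3n^2}$, and \eqref{eq:gaprand} gives $g_t\ge c''t^{-(3n^2+1)/2}\ge c''t^{-2n^2}$.

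(iii) The bound \eqref{eq:gaprand} holds for any law. For two full types, the ranges of the projections are the lines through $I$ and $UU'^*$. So \eqref{eq:lines} holds at every point, with $s=|\tau(UU'^*)|$.
\end{proof}

\section{Induction Argument and Proofs of the Theorems}\label{sec:ind}

\begin{lemma}\label{lem:ind}
Suppose that $g_0,\dots,g_{m-1}>0$. Let $x_t\in\cD_t^\ok$ satisfy $\|x_t\|\le1$ and $\delta(x_t)\le\epsilon$, and set $w_t=\pi_t(x_t)\cdots\pi_1(x_1)\Xi$. Then
\[
\varepsilon_m(w_m)\le C(\epsilon+k^{-1/2}),
\]
where $C$ depends only on $n$, $m$ and $g_0,\dots,g_{m-1}$.
\end{lemma}

\begin{proof}
Fix $t<m$ and a contraction $O$. Write $a=\pi_{t+1}(x_{t+1})$, $O_1=\cE_{t+1}(O)$ and $O_2=O-O_1$. Then $\|O_1\|\le1$, $\|O_2\|\le2$ and $\cE_{t+1}(O_2)=0$. Since $\ov{O_1}$ commutes with $a$ and $\phi_{t+1}(O)=\phi_t(O_1)$,
\[
(\ov O-\phi_{t+1}(O))w_{t+1}
=a\big(\ov{O_1}-\phi_t(O_1)\big)w_t+\ov{O_2}\,a\,(1-\ov{H_t})w_t+\ov{O_2}\,a\,\ov{H_t}w_t .
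\]
The first term has norm at most $\varepsilon_t(w_t)$. The second has norm at most $2\|H_t\|\varepsilon_t(w_t)$, because $\phi_t(H_t)=1$. The third is bounded by \eqref{eq:uncvec}, because $\cE_{t+1}(H_t)=0$ and $\|w_t\|_\infty\le1$. Using \eqref{eq:witness}, we obtain
\[
\varepsilon_{t+1}(w_{t+1})\le\Big(1+\frac8{g_t}\Big)\varepsilon_t(w_t)+\frac{8n^4}{g_t}\Big(\epsilon+\frac2k\Big).
\]
The claim follows by iteration from $\varepsilon_0(\Xi)\le k^{-1/2}$.
\end{proof}

\begin{proof}[Proof of parts \textup{(a)} and \textup{(b)} of Theorems~\ref{thm:main} and~\ref{thm:indep}]
Use the alternating frames of Lemma~\ref{lem:gap}. All $g_t$ are positive and independent of $k$, and $w_m$ is the alternating product $\tilde x_m\cdots\tilde x_1$. Part (a) follows from Lemma~\ref{lem:ind} and \eqref{eq:trace} with $Y=I$.

For (b), set $a=\Pi_1-\tau(\Pi_1)$ and $b=\cU(\Pi_2-\tau(\Pi_2))\cU^*$. By (a), the normalized trace of every nonempty alternating word in $a$ and $b$ tends to zero in $L^2$. The matrix $a^2$ is a linear combination of $I$ and $a$, and similarly for $b$. Using these relations, any polynomial in the two projections becomes a constant plus a linear combination of such words, with coefficients that are polynomials in $\tau(\Pi_1)$ and $\tau(\Pi_2)$. For free projections the words have trace zero. So all mixed moments converge to their free values, and in particular the moments of $\mu$ converge to those of $\mu_{p,q}$. As $\mu$ is supported on $[0,1]$, this proves (b). Lemma~\ref{lem:gap}(iii) covers the last sentence of Theorem~\ref{thm:indep}.
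\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
For $e\ne0$ the map $U\mapsto U^e$ is onto. The real analytic functions $\det S_{U^e}$ and $|(U^e)_{11}(U^e)_{12}|^2$ on the connected group $\Ub(n)$ are therefore not identically zero. Fix $U$ outside the null set on which one of them vanishes. Then $U^e$ is not scalar, so $\tau(\cU^e)=\tau(U^e)^k\to0$.

Let $s_t=e_1+\dots+e_t$, with $s_0=0$, and take frames of diagonal type with $V_t=U^{-s_{t-1}}$. Then
\[
\cU^{e_m}x_m\cdots\cU^{e_1}x_1=\cU^{s_m}w_m .
\]
In the bases used in the proof of Lemma~\ref{lem:gap}(i), the restriction of $E_{t+1}$ to the range of $E_t$ has matrix $S_{U^{e_t}}$, which is invertible. Hence $E_t\cdots E_1$ maps onto $V_t\cD V_t^*$. This algebra differs from $V_{t+1}\cD V_{t+1}^*$, since $U^{e_t}$ has a row with two nonzero entries. By \eqref{eq:gapdet}, $g_t>0$ for $1\le t<m$. Now apply Lemma~\ref{lem:ind} and \eqref{eq:trace} with $Y=U^{s_m}$.
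\end{proof}

In Lemma~\ref{lem:ind} the error is multiplied at each step. For the local laws we insert a cutoff, after which the errors essentially add.

For the rest of this section assume \eqref{eq:uniform}, write $p=\tau(\Pi_1)$ and $q=\tau(\Pi_2)$, and let $C$ denote constants depending only on $n$ and $\kappa$. Let $\Lambda_m$ be the maximum of $4/g_t$ over $0\le t<m$ and both orders of the alternating frames. Let $\mathsf T_l$ be the Chebyshev polynomial with $\mathsf T_l(\cos y)=\cos ly$, and set
\[
d_l:=\int\mathsf T_l(2x-1)\,d(\mu-\mu_{p,q})(x).
\]

\begin{lemma}\label{lem:cheb}
If $2l+1\le m$, then $(\E|d_l|^2)^{1/2}\le Cm^{5/2}\Lambda_m^2k^{-\gamma}$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_m$ and $\rho=m\Lambda^2k^{-\gamma}$. Since $|d_l|\le2$, we may assume that $\rho\le1$. Let $P=\Pi_1$ and $Q=\cU\Pi_2\cU^*$ act on $\cH$ by left multiplication, and set
\[
a=\frac{P-p}{\sqrt{p(1-p)}},\qquad b=\frac{Q-q}{\sqrt{q(1-q)}}.
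\]
Fix one of the two orders of the frames, and let $a_1,a_2,\dots$ be the corresponding alternating sequence of $a$ and $b$. Then $\|a_t\|\le C$ and $a_t^2=1+\beta_ta_t$, where $\beta_t$ is real and $|\beta_t|\le C$.

\emph{Step 1: the cutoff.} Let $\chi(x)=\sin(\pi x/2)$. We have $|\chi|\le1$, $|1-\chi(x)|\le\frac\pi2|1-x|$, and $\chi(x)=x\psi(x)$ with $|\psi|\le\frac\pi2$. For $0\le t<m$ define
\[
A_{t+1}:=a_{t+1}\,\chi(\ov{H_t}).
\]
Then
\[
A_{t+1}^*A_{t+1}=\chi(\ov{H_t})^2+\beta_{t+1}\,\psi(\ov{H_t})\,\ov{H_t}a_{t+1}\ov{H_t}\,\psi(\ov{H_t}),
\]
and \eqref{eq:uncop} gives
\begin{equation}\label{eq:Anorm}
\|A_{t+1}\|\le1+C\Lambda^2k^{-\gamma}\le1+C/m .
\end{equation}
For a contraction $O$, decomposed as $O_1+O_2$ in the proof of Lemma~\ref{lem:ind},
\[
\ov O A_{t+1}-A_{t+1}\ov{O_1}=\ov{O_2}\,a_{t+1}\ov{H_t}\,\psi(\ov{H_t})+a_{t+1}\big[\ov{O_1},\chi(\ov{H_t})\big].
\]
We bound the first term by \eqref{eq:uncop}. For the second we use \eqref{eq:comm} and the inequality $\|[B,e^{iH}]\|\le\|[B,H]\|$ for self-adjoint $H$. This yields
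\begin{equation}\label{eq:intertwine}
\|\ov O A_{t+1}-A_{t+1}\ov{O_1}\|\le C\Lambda k^{-\gamma}.
\end{equation}

\emph{Step 2: approximate recurrences.} Set $\zeta_0=\Xi$ and $\zeta_{t+1}=A_{t+1}\zeta_t$. By \eqref{eq:Anorm}, $\|\zeta_t\|_\cH\le C$ for $t\le m$. By \eqref{eq:Anorm} and \eqref{eq:intertwine},
\[
\varepsilon_{t+1}(\zeta_{t+1})\le(1+C/m)\,\varepsilon_t(\zeta_t)+C\Lambda k^{-\gamma},
\]
so $\varepsilon_t(\zeta_t)\le Cm\Lambda k^{-\gamma}$ for $t\le m$. Since $\phi_t(H_t)=1$, we get $\|(1-\chi(\ov{H_t}))\zeta_t\|_\cH\le C\rho$ for $t<m$. Together with the quadratic relation for $a_{t+1}$, this gives
\begin{equation}\label{eq:rec}
\|a_{t+1}\zeta_t-\zeta_{t+1}\|_\cH\le C\rho,\qquad
\|a_{t+1}\zeta_{t+1}-\zeta_t-\beta_{t+1}\zeta_{t+1}\|_\cH\le C\rho .
\end{equation}
Also, by \eqref{eq:trace},
\begin{equation}\label{eq:zetatrace}
(\E|\tau(\zeta_t)|^2)^{1/2}\le C\rho,\qquad 1\le t\le m.
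\end{equation}

\emph{Step 3: comparison with free projections.} Let $P_0,Q_0$ be free projections of traces $p,q$ with respect to a trace $\tau_0$, and define $a_0,b_0$ from them as above. The alternating words in $a_0,b_0$, including the empty word $1$, are orthonormal in $L^2(\tau_0)$. There are two words of each length $t\ge1$, one for each order of the frames. Let $\Phi$ be the linear map that sends each word of length $t\le m$ to the corresponding vector $\zeta_t$.

The words satisfy the recurrences in \eqref{eq:rec} exactly. So for $x$ in the span of the words of length less than $m$, the Cauchy--Schwarz inequality gives
\[
\|(P\Phi-\Phi P_0)x\|_\cH+\|(Q\Phi-\Phi Q_0)x\|_\cH\le C\sqrt m\,\rho\,\|x\|_2 .
\]
Let $\cR=(2P-1)(2Q-1)$, and define $\cR_0$ similarly. Both $P\cR^l$ and $P_0\cR_0^l$ are products of $2l+1\le m$ contractions. Moving $\Phi$ past them one at a time, we obtain
\[
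\|P\cR^l\,\Xi-\Phi(P_0\cR_0^l)\|_\cH\le Cm^{3/2}\rho .
\]
The coefficient of the empty word in $P_0\cR_0^l$ is its trace. Hence, by \eqref{eq:zetatrace},
\begin{equation}\label{eq:compare}
\big(\E|\tau(P\cR^l)-\tau_0(P_0\cR_0^l)|^2\big)^{1/2}\le Cm^{3/2}\rho .
\end{equation}

Conjugation by $2P-1$ sends $\cR$ to $\cR^{-1}$. Thus $P\cR^lP=P\cR^{-l}P$, and $\frac12(\cR+\cR^{-1})$ commutes with $P$. On the range of $P$ the latter operator equals $2PQP-1$. It follows that $P\cR^lP=P\,\mathsf T_l(2PQP-1)$, and so
\[
\int\mathsf T_l(2x-1)\,d\mu=\tau(P\cR^l)+(-1)^l(1-p).
\]
The same identity holds for $\mu_{p,q}$ and the free projections, so \eqref{eq:compare} is the claim.
\end{proof}

\begin{proof}[Proof of part \textup{(c)} of Theorems~\ref{thm:main} and~\ref{thm:indep}]
Lift $\mu$ and $\mu_{p,q}$ to symmetric probability measures on $\mathbb R/\Z$ by the substitution $x=\cos^2\pi y$. The Fourier coefficients of their difference are the numbers $d_{|l|}$. The continuous part of the lift of $\mu_{p,q}$ has density at most $\frac12$, because $(\lambda_+-x)(x-\lambda_-)\le x(1-x)$ on $[\lambda_-,\lambda_+]$. Its atoms lie in $\{0,\frac12\}$. An interval $J\subset[\kappa,1-\kappa]$ lifts to an arc and its reflection. The endpoints $y_1,y_2$ of the arc are at distance at least $c(\kappa)$ from the atoms.

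For every $M\ge1$, Selberg's trigonometric polynomials $\Sigma^\pm$ of degree at most $M$ satisfy
\[
\Sigma^-\le1_{(y_1,y_2)}\le1_{[y_1,y_2]}\le\Sigma^+,\qquad
\Sigma^+(y)-\Sigma^-(y)=\frac{F(y-y_1)+F(y-y_2)}{M+1},
\]
where $F(y)=\frac1{M+1}\big(\frac{\sin\pi(M+1)y}{\sin\pi y}\big)^2$ is the Fej\'er kernel \cite[Chapter 1]{Mon94}. In particular $|\Sigma^\pm|\le3$, so their Fourier coefficients are bounded by $3$. The integral of $F(y-y_j)$ against the lift of $\mu_{p,q}$ is at most $C$. Therefore
\[
\disc_\kappa\le \frac CM+C\sum_{l=1}^M|d_l| .
\]
With $m=2M+1$, Lemma~\ref{lem:cheb} gives
\[
\E\,\disc_\kappa\le\frac Cm+Cm^{7/2}\Lambda_m^2k^{-\gamma}.
\]
In Theorem~\ref{thm:main}, Lemma~\ref{lem:gap}(i) gives $\Lambda_m\le C(U)^m$, and we take $m$ to be a sufficiently small multiple of $\log k$. In Theorem~\ref{thm:indep}, Lemma~\ref{lem:gap}(ii) gives $\Lambda_m\le Cm^{2n^2}$, and we take $m$ of order $k^{\gamma/(4n^2+5)}$. Bounded values of $k$ are covered by enlarging the constants.
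\end{proof}

\section{Examples and Exceptional Matrices}\label{sec:ex}

The matrix $L(I)$ is a projection of trace one for $\Tr\otimes\tau$, and $\tau(a)=(\Tr\otimes\tau)(L(a)L(I))$. By H\"older's inequality, $|\tau(a)|\le\min(\delta(a),\Delta(a))$. Consequently, for every scalar $c$,
\[
|\tau(\Pi)-c|\le\delta(\Pi-c),\qquad \delta(\Pi-\tau(\Pi))\le2\delta(\Pi-c),
\]
and the same holds for $\Delta$. We may therefore center at any convenient constant.

\begin{proposition}\label{prop:examples}
The following projections are quasirandom, of diagonal type in \textup{(i)--(iii)} and of full type in \textup{(iv)--(v)}. In \textup{(ii)--(iv)} one has $\Delta(\Pi-\tau(\Pi))=O(k^{-1/2})$. The claims in \textup{(iii)} and \textup{(v)} hold with probability tending to one.
\begin{enumerate}
\item[(i)] For $n=2$, the projection onto the binary expansions of the integers in $[0,2^k)$ that are quadratic residues modulo a prime $\ell\in(2^k,2^{k+1})$.
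\item[(ii)] For $n=2$ and primes $k\equiv1\pmod4$, the projection onto the vertex sets that span an even number of edges of the Paley graph on $k$ vertices.
\item[(iii)] For any $n$, the projection onto a random set containing each point independently with probability $p$.
\item[(iv)] For $n=2$ and $k=(4^j-1)/3$ with $j\ge2$, the projection onto the syndrome spaces of the quantum Hamming code whose syndrome $s\in\Z_2^{2j}$ satisfies $s_1s_2+\dots+s_{2j-1}s_{2j}=0$.
\item[(v)] For any $n$, the projection $Y\Pi Y^*$, where $\tau(\Pi)\to p$ and $Y$ is Haar distributed on $\Ub(N)$ or drawn from a unitary $4$-design.
\end{enumerate}
In \textup{(i)}, \textup{(ii)} and \textup{(iv)} the normalized rank tends to $\frac12$.
\end{proposition}

\begin{proof}
(i) Let $f$ be the Legendre symbol. The projection is $(1+f)/2$ except at the point $0$, which affects $\delta$ by at most $2^{-k/4}$. In \eqref{eq:fourpoint}, the four sites fail to be distinct with probability at most $6/k$. Fix four distinct sites and the digits of $z$ at them. The four arguments of $f$ are then the integers $x+h_1,\dots,x+h_4$, where the $h_i\in[0,2^k)$ are distinct and $x$ ranges over the integers in $[0,2^k)$ whose digits at these sites vanish.

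The vanishing of one digit is an interval condition modulo a power of two. Its indicator is thus a combination of exponentials with total coefficient mass $O(k)$. Weil's bound and completion \cite[Chapters 11 and 12]{IK04} give
\[
\sum_{0\le x<2^k}e^{2\pi i\theta x}\prod_{r=1}^4f(x+h_r)=O(\sqrt\ell\log\ell)
\]
uniformly in $\theta\in\mathbb R$. Hence $\delta(f)^4\le6/k+O(k^52^{-k/2})$.

(ii) Let $f(z)$ be $-1$ raised to the number of edges spanned by $z$, so that the projection is $(1+f)/2$. Then
\[
f(z+e_i+e_j)=f(z)f(z+e_i)f(z+e_j)(-1)^{1[i\sim j]}.
\]
The matrix $((-1)^{1[i\sim j]})_{i,j}$ is the identity minus the matrix of Legendre symbols of $i-j$ modulo $k$. The latter has norm $\sqrt k$ by the evaluation of Gauss sums. So $\|L_z(f)\|\le(1+\sqrt k)/k$ for every $z$.

(iii) Let $f$ be the indicator of the set minus $p$. For fixed $z$, the entries of the symmetric matrix $(f(z+u+v))_{u,v}$ with $u,v$ at different sites are centered, bounded, and independent up to symmetry. The other entries form a block diagonal matrix of norm at most $n$. The standard net argument \cite[Section 4.4]{Ver18} bounds the norm by $C(n)\sqrt k$ with probability at least $1-n^{-2k}$. Take a union bound over $z$.

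(iv) The quantum Hamming code is perfect \cite{CRSS98}. It splits $\C^N$ into syndrome spaces with projections $\Pi_s$, $s\in\Z_2^{2j}$, such that $\alpha_u(\Pi_s)=\Pi_{s+s(u)}$, where $u\mapsto s(u)$ is a bijection from $\cI$ onto the nonzero syndromes. Let $f(s)=(-1)^{s_1s_2+\dots+s_{2j-1}s_{2j}}$ and $a=\sum_sf(s)\Pi_s$, so that the projection is $(1+a)/2$. Then $L(a)$ is a direct sum of the matrices $(3k)^{-1}(f(s+s(u)+s(v)))_{u,v}$. The sign matrix $(f(s+s'+s''))_{s',s''}$ has order $3k+1$ and orthogonal rows. Hence $\Delta(a)\le\sqrt{3k+1}/(3k)$.

(v) Let $a=Y\Pi Y^*-\tau(\Pi)$ with $Y$ Haar distributed. When the four sites in \eqref{eq:otoc} are distinct, $B$ and $B'$ have trace zero, so the expectation of that term tends to zero by Voiculescu's theorem. Up to permutations of the sites there are boundedly many such terms. Thus $\E\,\delta(a)^4\to0$. This expectation involves only moments of degree at most four in $Y$ and in $Y^*$, so it is the same for a $4$-design.
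\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $U$ be the Fourier matrix and $k=2l$. Choose $A,B\subset\Z_n^l$ as in Proposition~\ref{prop:examples}(iii), with densities tending to $p$ and $q$. Let $\Pi_1$ and $\Pi_2$ project onto
\[
\{x:(x_1+x_2,\dots,x_{k-1}+x_k)\in A\}\quad\text{and}\quad\{y:(y_1-y_2,\dots,y_{k-1}-y_k)\in B\}.
\]
Each of these two homomorphisms is onto, and maps the vectors with one nonzero coordinate two-to-one onto the vectors with one nonzero coordinate. Each matrix $L_z$ of a new set is therefore a matrix $L_{z'}$ of the old set tensored with $\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. So the densities and the values of $\Delta$ are unchanged.

Write $X_i,Z_i$ for the copies of $X,Z$ at site $i$. The projection $\Pi_1$ is a function of the operators $Z_{2i-1}Z_{2i}$. Since $UZU^*=X^{\pm1}$, the projection $U^\ok\Pi_2U^{\ok*}$ is a function of the operators $X_{2i-1}X_{2i}^{-1}$. These two families commute, so \eqref{eq:matrix} is a projection.

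For $n=2$ the singular values of $S_U$ are $1$ and $|2|U_{11}|^2-1|$. If $|U_{11}|^2=\frac12$, then $U$ is the Fourier matrix multiplied on both sides by diagonal unitary matrices, which do not change the spectrum of \eqref{eq:matrix}. If $|U_{11}|^2\in\{0,1\}$, then $U^\ok\Pi_2U^{\ok*}$ is diagonal, and again \eqref{eq:matrix} is a projection.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF14} G. W. Anderson and B. Farrell, \emph{Asymptotically liberating sequences of random unitary matrices}, Adv. Math. 255 (2014). arXiv:1302.5688.

\bibitem{BKLM24} A. Bhangale, S. Khot, Y. P. Liu and D. Minzer, \emph{On approximability of satisfiable $k$-CSPs: VI}, preprint, 2024.

\bibitem{BC20} C. Bordenave and B. Collins, \emph{Strong asymptotic freeness for independent uniform variables on compact groups associated to non-trivial representations}, arXiv:2012.08759.

\bibitem{BGJ25} K. Bu, W. Gu and A. Jaffe, \emph{Quantum higher-order Fourier analysis and the Clifford hierarchy}, preprint, 2025.

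\bibitem{CRSS98} A. R. Calderbank, E. M. Rains, P. W. Shor and N. J. A. Sloane, \emph{Quantum error correction via codes over $GF(4)$}, IEEE Trans. Inform. Theory 44 (1998).

\bibitem{CK24} H. J. Chen and J. Kudler-Flam, \emph{Free independence and the noncrossing partition lattice in dual-unitary quantum circuits}, arXiv:2409.17226.

\bibitem{CGW89} F. R. K. Chung, R. L. Graham and R. M. Wilson, \emph{Quasi-random graphs}, Combinatorica 9 (1989).

\bibitem{CGM19} B. Collins, P. Y. Gaudreau Lamarre and C. Male, \emph{Asymptotic freeness of unitary matrices in tensor product spaces for invariant states}, arXiv:1911.07627.

\bibitem{DDHTP25} N. Dowling, J. De Nardis, M. Heinrich, X. Turkeshi and S. Pappalardi, \emph{Free independence and unitary design from random matrix product unitaries}, arXiv:2508.00051.

\bibitem{Far11} B. Farrell, \emph{Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices}, J. Fourier Anal. Appl. 17 (2011).

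\bibitem{FN13} B. Farrell and R. R. Nadakuditi, \emph{Local spectrum of truncations of Kronecker products of Haar distributed unitary matrices}, arXiv:1311.6783.

\bibitem{Gow06} W. T. Gowers, \emph{Quasirandomness, counting and regularity for 3-uniform hypergraphs}, Combin. Probab. Comput. 15 (2006).

\bibitem{HZG17} M. Haikin, R. Zamir and M. Gavish, \emph{Random subsets of structured deterministic frames have MANOVA spectra}, arXiv:1701.01211.

\bibitem{IK04} H. Iwaniec and E. Kowalski, \emph{Analytic Number Theory}, Amer. Math. Soc., 2004.

\bibitem{Kun23a} D. Kunisky, \emph{Generic MANOVA limit theorems for products of projections}, arXiv:2301.09543.

\bibitem{Kun23b} D. Kunisky, \emph{Spectral pseudorandomness and the road to improved clique number bounds for Paley graphs}, preprint, 2023.

\bibitem{Mon94} H. L. Montgomery, \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}, CBMS Regional Conf. Ser. 84, Amer. Math. Soc., 1994.

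\bibitem{NP25} I. Nechita and S.-J. Park, \emph{Tensor free probability theory: asymptotic tensor freeness and central limit theorem}, arXiv:2504.01782.

\bibitem{Tit72} J. Tits, \emph{Free subgroups in linear groups}, J. Algebra 20 (1972).

\bibitem{TSKZZ12} T. Tkocz, M. Smaczy\'nski, M. Ku\'s, O. Zeitouni and K. \.Zyczkowski, \emph{Tensor products of random unitary matrices}, arXiv:1203.3818.

\bibitem{TCSV10} A. M. Tulino, G. Caire, S. Shamai and S. Verd\'u, \emph{Capacity of channels with frequency-selective and time-selective fading}, IEEE Trans. Inform. Theory 56 (2010).

\bibitem{Ver18} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{Voi91} D. Voiculescu, \emph{Limit laws for random matrices and free products}, Invent. Math. 104 (1991).

\bibitem{VDN92} D. Voiculescu, K. Dykema and A. Nica, \emph{Free Random Variables}, CRM Monograph Series 1, Amer. Math. Soc., 1992.

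\bibitem{Wac80} K. W. Wachter, \emph{The limiting empirical measure of multiple discriminant ratios}, Ann. Statist. 8 (1980).

\end{thebibliography}

\end{document}
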